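\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\wal}{wal}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\ord}{ord}

\title{Super-Polynomial Convergence of Sobol' Points,\\ with Application to the Deep Ritz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobol' points are commonly used to compute the loss in deep learning algorithms for partial differential equations, and their error is usually bounded by $O(n^{-1}(\log n)^d)$ however smooth the integrand is. We prove that Sobol' points have infinite order. In every dimension and for all direction numbers, the equal-weight average over a dyadic block of $n$ points integrates every smooth periodic function with error $O(n^{-\lambda})$ for all $\lambda$. No interlacing, scrambling or search for good parameters is involved. Each Weyl sum is $O(\exp(-c(\log n)^{1+\gamma}))$ for some $\gamma>0$, and in dimension two the sharp exponent, uniformly over blocks, is $4/3$. For smooth nonperiodic functions we obtain an Euler--Maclaurin formula and the sharp bound $O(1/n)$, without logarithms. For the Deep Ritz Method with Sobol' mini-batches, this gives a generalization error $O(n^{-1})$ and, under the Polyak--\L ojasiewicz condition, a training error $O(n^{-2})$. After a fixed change of variables, both errors decay faster than any power of $n$.
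\end{abstract}

\section{Introduction}\label{sec1}
Many deep learning algorithms for partial differential equations (PDEs) minimize an integral over the weights of a neural network. The Deep Ritz Method (DRM) \cite{EYu} is a basic example. Its accuracy depends on the rule that evaluates the integral, and quasi-Monte Carlo (QMC) points often do better than Monte Carlo (MC) points in such training problems \cite{Chen,MR}.

Fu and Wang \cite{FW} analyzed an algorithm, called DRM-QMC, whose mini-batches are consecutive blocks of $n=2^m$ points of one Sobol' sequence. From the Koksma--Hlawka inequality they obtained the bound $O(n^{-1}(\log n)^d)$ for the generalization error and, under strong convexity, for the training error. The second bound is no better than their bound $O(n^{-1})$ for MC. Their networks are infinitely differentiable, however, and the Koksma--Hlawka inequality uses only one derivative in each variable. This raises the question of how accurate a block of Sobol' points really is on a smooth integrand.

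The known digital nets of high order are built for that purpose. Dick \cite{Dick07,Dick08} attains any prescribed order by interlacing the digits of a net of higher dimension. Suzuki \cite{Suzuki} proved that there exist nets with super-polynomial convergence. Pan and Owen \cite{PO} obtain the rate $n^{-c\log n/d}$ for analytic integrands from the median of independent random linear scramblings; see \cite{YZP,Owen26} for recent work on randomized nets. Longo et al.\ \cite{Longo} train networks on specially constructed polynomial lattices of higher order. For the unmodified Sobol' sequence in general dimension we know of no earlier result of higher order. Even the role of the logarithms has been unclear. Owen and Pan \cite{OP} asked for which fixed integrands more than one factor $\log n$ is needed, and they gave a nonconstructive existence proof among functions of bounded variation.

We show that the sequence Sobol' defined in 1967 \cite{Sobol} already has arbitrarily high order. Specifically, we
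\begin{enumerate}
\item[(i)] prove an Euler--Maclaurin formula for Sobol' blocks with remainder $O(n^{-\lambda})$ for any $\lambda$, so that smooth periodic functions are integrated with super-polynomial accuracy (Theorem~\ref{thm:EM}),
\item[(ii)] bound every Weyl sum by $O(\exp(-c(\log n)^{1+\gamma}))$, with the sharp value $\gamma=1/3$ for $d=2$ (Theorem~\ref{thm:Weyl} and Example~\ref{ex:sharp}),
\item[(iii)] show that without periodicity the error for smooth integrands is $O(1/n)$ on blocks and $O(N^{-1}\log N)$ on any $N$ consecutive points, in every dimension (Theorem~\ref{thm:nolog}), and
\item[(iv)] deduce generalization and training error bounds for DRM-QMC (Theorems~\ref{thm:gen} and~\ref{thm:train}).
\end{enumerate}

The main step is Theorem~\ref{thm:weight}: a Walsh function that is constant on a Sobol' block and involves an early binary digit must involve many late digits. Its proof uses the description of the generating matrices by rational functions, due to Tezuka \cite{Tezuka}, and the Cartier operators familiar from automatic sequences \cite{AS}. We also use the logarithmic derivative argument behind the Mason--Stothers theorem \cite{Mason}. The descent is modeled on the induction that relates the number of monomials of a Boolean polynomial to the number of its zeros, a bound of Karpinski and Luby \cite{KL}.

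Section~\ref{sec2} describes the algorithm and the Sobol' sequence. Section~\ref{sec3} contains the error bounds, Section~\ref{sec4} gives examples on their sharpness, and Section~\ref{sec5} discusses what remains open.

\section{Sobol' points in DRM}\label{sec2}
Let $d\geqslant2$, $\Omega=[0,1]^d$ and $I(\mu)=\int_\Omega\mu(x)\,\mathrm dx$.

\subsection{PDE problems and their loss functionals}
As in \cite{FW}, we consider the Poisson equation $-\Delta u=f$ with $I(f)=I(u)=0$ and the static Schr\"odinger equation $-\Delta u+Vu=g$ with $\min_\Omega V>0$. Both carry the homogeneous Neumann condition. We assume $f,g,V\in C^\infty(\Omega)$, although each fixed order below needs only finitely many derivatives. The solutions minimize
\[
\cL_P(u)=I\big(\tfrac12\|\nabla u\|^2-fu\big)+\tfrac12I(u)^2,\qquad
\cL_S(u)=I\big(\tfrac12\|\nabla u\|^2+\tfrac12Vu^2-gu\big).
\]
In both cases $\cL(u)-\cL(u^*)$ is bounded above and below by constant multiples of $\|u-u^*\|_{H^1(\Omega)}^2$, where $u^*$ is the solution \cite[Proposition 2.1]{LLW}.

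Let $v(x;\theta)$ be a network with a $C^\infty$ activation, such as the swish function, and let $\theta$ range over a compact convex set $\Theta$. Either loss can then be written as
\begin{equation}\label{eq:loss}
\cL(\theta)=I(\mu(\cdot;\theta))+\frac{\iota}{2}I(v(\cdot;\theta))^2,
\end{equation}
where $\mu$ is smooth in $(x,\theta)$, $\iota=1$ for the Poisson equation and $\iota=0$ for the Schr\"odinger equation.

\subsection{Sobol' sequences and their dual nets}
Let $p_1=z$, $p_2=z+1$, $p_3,\dots,p_d$ be distinct irreducible polynomials in $\F[z]$. Sobol' takes $p_2,\dots,p_d$ primitive, but we do not need this. Put
\[
e_j=\deg p_j,\qquad e=\max_je_j,\qquad E=\sum_je_j .
\]

\begin{definition}
Write $p_j=\sum_{l=0}^{e_j}p_{j,l}z^l$. The generating matrix $(C_j(a,r))_{a,r\geqslant1}$ has entries in $\F$. Its first $e_j$ columns, the initial direction numbers, are arbitrary subject to $C_j(r,r)=1$ and $C_j(a,r)=0$ for $a>r$. The other columns are determined by
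\begin{equation}\label{eq:rec}
\sum_{l=0}^{e_j}p_{j,l}\,C_j(a,r+l)=C_j(a-e_j,r),\qquad a,r\geqslant1,
\end{equation}
where rows of nonpositive index are zero. For $i=\sum_{r\geqslant1}i_r2^{r-1}\geqslant0$ with $i_r\in\{0,1\}$, the $a$th binary digit of the $j$th coordinate of the Sobol' point $\boldsymbol x_i$ is $\sum_rC_j(a,r)i_r\bmod2$. The block averages are
\[
Q_{m,k}(\mu)=\frac1n\sum_{i=kn}^{(k+1)n-1}\mu(\boldsymbol x_i),\qquad n=2^m,\quad m,k\geqslant0 .
\]
\end{definition}

For a Laurent series $F=\sum_rc_rz^{-r}\in\F((z^{-1}))$, let $\nu(F)=\min\{r:c_r\ne0\}$ be its valuation, with $\nu(0)=\infty$, and let $\res F=c_1$. The valuation of a nonzero rational function is the degree of its denominator minus the degree of its numerator.

We encode the rows of $C_j$ as $\rho_{j,a}=\sum_{r\geqslant1}C_j(a,r)z^{-r}$. By \eqref{eq:rec}, $p_j\rho_{j,a}-\rho_{j,a-e_j}$ is a polynomial. It has degree $e_j-a$ if $a\leqslant e_j$. It vanishes if $a>e_j$, since then the first $e_j$ entries of row $a$ are zero. Hence
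\begin{equation}\label{eq:rows}
\rho_{j,a}=\frac{y_{j,a}}{p_j^{\lceil a/e_j\rceil}},\qquad \deg y_{j,a}<e_j,\qquad \nu(\rho_{j,a})=a,
\end{equation}
where the polynomial $y_{j,a}$ depends only on $j$ and $a\bmod e_j$.

Let $\kappa$ be a finite set of pairs $(j,a)$ with $1\leqslant j\leqslant d$ and $a\geqslant1$. We call $(j,a)$ a \emph{bit} of $\kappa$ in \emph{coordinate} $j$ at \emph{position} $a$. If $x_{j,a}$ denotes the $a$th binary digit of $x_j$, set
\[
\wal_\kappa(x)=\prod_{(j,a)\in\kappa}(-1)^{x_{j,a}},\qquad
F_\kappa^{(j)}=\sum_{a:(j,a)\in\kappa}\rho_{j,a},\qquad F_\kappa=\sum_{j=1}^dF^{(j)}_\kappa .
\]
The rows of one matrix have distinct valuations, and partial fraction decompositions are unique. Thus $\kappa\mapsto F_\kappa$ is injective. Since $\wal_\kappa(\boldsymbol x_i)=(-1)^{\sum_rc_ri_r}$ when $F_\kappa=\sum_rc_rz^{-r}$, we have for $\kappa\neq\emptyset$
\begin{equation}\label{eq:dual}
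|Q_{m,k}(\wal_\kappa)|=\begin{cases}1,&\kappa\in\cD_m,\\0,&\kappa\notin\cD_m,\end{cases}
\qquad \cD_m=\{\kappa\ne\emptyset:\nu(F_\kappa)>m\}.
\end{equation}
The elements of $\cD_m$ are called dual vectors.

\subsection{DRM-QMC and its periodized version}
Let $\cL_{n,k}$ be the loss \eqref{eq:loss} with $I$ replaced by $Q_{m,k}$. With a constant stepsize $\alpha$, DRM-QMC \cite{FW} is the iteration
\begin{equation}\label{eq:alg}
\theta_{k+1}=\theta_k-\alpha\nabla_\theta\cL_{n,k}(\theta_k),\qquad k=0,1,2,\dots
\end{equation}

We also use the classical substitution of Iri, Moriguti and Takasawa \cite{IMT}. Let $\psi$ be the increasing bijection of $[0,1]$ whose derivative is proportional to $\exp(-1/(t(1-t)))$, and put
\[
\mathcal P\mu(x)=\mu(\psi(x_1),\dots,\psi(x_d))\prod_{j=1}^d\psi'(x_j).
\]
Then $I(\mathcal P\mu)=I(\mu)$, and for every $s$ the map $\mathcal P$ is bounded from $C^s(\Omega)$ to the $\mathbb Z^d$-periodic $C^s$ functions. \emph{Periodized DRM-QMC} is \eqref{eq:alg} with $Q_{m,k}\circ\mathcal P$ in place of $Q_{m,k}$.

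\section{Error Analysis}\label{sec3}
We treat the quadrature error first and then the errors of DRM-QMC. In Sections~\ref{sec31}--\ref{sec33}, the positive constants $c,C,C_0,C_1$ depend only on $p_1,\dots,p_d$, and on $\lambda$ where it occurs. They do not depend on $m$, $k$ or the direction numbers.

\subsection{Weights of dual vectors}\label{sec31}
For a power of two $P$, the Cartier operator is the $\F$-linear map
\[
\Lambda_P\Big(\sum_rc_rz^{-r}\Big)=\sum_rc_{P(r-1)+1}z^{-r}.
\]
It maps polynomials to polynomials and annihilates those of degree less than $P-1$. The definition and the identity $G(z)^P=G(z^P)$ give
\begin{equation}\label{eq:car1}
\Lambda_{PP'}=\Lambda_P\Lambda_{P'},\qquad \Lambda_P(G^PF)=G\Lambda_PF,\qquad\res\Lambda_PF=\res F .
\end{equation}
If $\chi$ is a polynomial of degree less than $P$, then $\nu(\chi F)\geqslant\nu(F)-P+1$, and so
\begin{equation}\label{eq:car2}
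\nu(\Lambda_P(\chi F))\geqslant\nu(F)/P .
\end{equation}

A \emph{term at $p_j$ of order $r\geqslant1$} is a fraction $y/p_j^r$, where $y$ is a nonzero polynomial of degree less than $e_j$. For $\chi$ as above and $r'=\lceil r/P\rceil$,
\begin{equation}\label{eq:car3}
\Lambda_P(\chi y/p_j^r)=\Lambda_P(\chi yp_j^{Pr'-r})/p_j^{r'}\quad\text{is zero or a term at $p_j$ of order $r'$.}
\end{equation}
Indeed, $\deg(yp_j^{Pr'-r})<e_jP$, so the new numerator has degree less than $e_j$ by \eqref{eq:car2}.

We need two lemmas. The first is the usual logarithmic derivative estimate in characteristic two.

\begin{lemma}\label{lem:mason}
Let $0\ne w\in\F(z)$ have at most $N\geqslant1$ distinct zeros and poles in the algebraic closure $\overline{\mathbb F}_2$, and let $\zeta\in\overline{\mathbb F}_2$ be neither a zero nor a pole. If $P$ is a power of two and $\ord_\zeta(w-w(\zeta))>NP/2$, then $w$ is a $P$th power in $\F(z)$.
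\end{lemma}
\begin{proof}
Otherwise $w=w_0^{P'}$, where $P'\leqslant P/2$ is a power of two and $w_0$ is not a square. Then $w_0'/w_0$ is nonzero and is a sum of at most $N$ fractions $1/(z-\zeta')$. Its numerator has degree at most $N-1$. Hence $\ord_\zeta w_0'\leqslant N-1$ and $\ord_\zeta(w_0-w_0(\zeta))\leqslant N$. Since $w-w(\zeta)=(w_0-w_0(\zeta))^{P'}$, this contradicts the hypothesis.
\end{proof}

The second lemma splits a Cartier operator into two summands, each of which removes a prescribed class of terms.

\begin{lemma}\label{lem:split}
There are a power of two $q\geqslant2$, an integer $T\geqslant2$ and, for every $j$, a partition of the terms at $p_j$ into at most $T$ classes, with the following property. For any class $\mathcal A$ at $p_i$ and any class $\mathcal B$ at $p_j$ with $i\ne j$, some polynomial $\chi$ of degree less than $q$ satisfies
\[
\Lambda_q(\chi X)=0\quad(X\in\mathcal A),\qquad\Lambda_q((1+\chi)X)=0\quad(X\in\mathcal B).
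\]
For $d=2$ one can take $q=T=2$.
\end{lemma}
\begin{proof}
For $d=2$, classify the terms $z^{-r}$ and $(z+1)^{-r}$ by the parity of $r$. The operator $\Lambda_2$ annihilates squares. Take $\chi=1$ if $\mathcal A$ is even, and otherwise $\chi=0$ if $\mathcal B$ is even. If both are odd, take $\chi=p_i$, so that $1+\chi=p_j$.

In general, let $q_1$ be the least power of two with $q_1\geqslant2e$, and let $q_2=q_1^2$. Classify $y/p_j^r$ by $y$ and $r\bmod q_2$, so that $T=2^eq_2$ suffices. Up to factors that are $q_2$th powers, the members of $\mathcal A$ and $\mathcal B$ equal fixed polynomials
\[
U=yp_i^\sigma,\qquad\tilde U=\tilde yp_j^{\tilde\sigma},\qquad0\leqslant\sigma,\tilde\sigma<q_2 .
\]
It is enough to find a polynomial $\chi$ with
\begin{equation}\label{eq:split}
\Lambda_{q_2}(\chi U)=0,\qquad\Lambda_{q_2}(\chi\tilde U)=\Lambda_{q_2}\tilde U .
\end{equation}
Indeed, there are finitely many pairs of classes. By \eqref{eq:car1}, we can then take for $q$ a power of two that is at least $q_2$ and exceeds the degrees of all the chosen polynomials.

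Suppose first that $w=U/\tilde U$ is a $q_1$th power. Let $l$ be the multiplicity of $p_i$ in $\tilde y$. Then $e_il<e$ and $\sigma\equiv l\pmod{q_1}$. Thus $U$ is a $q_1$th power times $yp_i^l$, whose degree is at most $2e-2<q_1-1$. Hence $\Lambda_{q_1}U=0$, and $\chi=1$ satisfies \eqref{eq:split}.

Now suppose that $w$ is not a $q_1$th power. With sums over $0\leqslant l<q_2$, write
\[
U=\sum_lz^lU_l(z^{q_2}),\qquad\tilde U=\sum_lz^l\tilde U_l(z^{q_2}),\qquad\chi=\sum_lz^{q_2-1-l}\chi_l(z^{q_2}).
\]
Then $\Lambda_{q_2}(\chi U)=\sum_l\chi_lU_l$, and likewise for $\tilde U$. We claim that the $2\times q_2$ polynomial matrix with rows $(U_l)$ and $(\tilde U_l)$ has rank two at every point of $\overline{\mathbb F}_2$. Given the claim, its $2\times2$ minors generate the unit ideal of $\F[z]$. The matrix therefore maps $\F[z]^{q_2}$ onto $\F[z]^2$, and \eqref{eq:split} is solvable.

Assume that the rank drops at some point, which we write as $\zeta^{q_2}$. Then $z^{q_2}-\zeta^{q_2}=(z-\zeta)^{q_2}$ divides a nontrivial $\overline{\mathbb F}_2$-linear combination of $U$ and $\tilde U$. If $p_i(\zeta)=0$, then $\ord_\zeta U=\sigma<q_2$, because $p_i$ has simple roots and is coprime to $y$. Otherwise $\ord_\zeta U\leqslant e-1$. The same holds for $\tilde U$ and $p_j$. So both coefficients of the combination are nonzero, and $\ord_\zeta U=\ord_\zeta\tilde U$. This common order is at most $e-1$, since $\zeta$ is not a root of both $p_i$ and $p_j$. It follows that $\zeta$ is neither a zero nor a pole of $w$, and
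\[
\ord_\zeta(w-w(\zeta))\geqslant q_2-e+1>(2e-1)q_1 .
\]
Lemma~\ref{lem:mason} with $N=4e-2$ shows that $w$ is a $q_1$th power. This contradiction proves the claim.
\end{proof}

With $q$ and $T$ from Lemma~\ref{lem:split}, define
\begin{equation}\label{eq:gamma}
\tau=1-\frac1T,\qquad\gamma=\Big(1+\frac{(2d-2)\log q}{\log(1/\tau)}\Big)^{-1}.
\end{equation}
Then $0<\gamma\leqslant1/3$, and $\gamma=1/3$ for $d=2$.

\begin{theorem}\label{thm:weight}
There is a constant $C_0\geqslant128d$ with the following property. Let $A\geqslant1$, $L\geqslant1$ and $m\geqslant C_0LA^{1/\gamma}$, and put $M=m/(32dA)$. If $\kappa\in\cD_m$ has a bit at a position at most $L$, then
\[
\sum_{(j,a)\in\kappa,\ a>M}a>Am .
\]
\end{theorem}
\begin{proof}
Suppose that the sum is at most $Am$. We will show that $m<CLA^{1/\gamma}$.

Let $(j_0,a_0)$ be a bit of $\kappa$ with the least position, so $a_0\leqslant L$. Let $D_0$ be the power of two in $[L,2L)$, and put $D_s=D_0q^s$. We construct linear operators
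\[
\Gamma_0F=\Lambda_{D_0}(z^{a_0-1}F),\qquad\Gamma_{s+1}F=\Lambda_q(\chi_s\Gamma_sF),
\]
where the $\chi_s$ are polynomials of degree less than $q$, such that
\begin{equation}\label{eq:inv}
\res\Gamma_sF_\kappa^{(j_0)}=1 .
\end{equation}
This holds for $s=0$, because $\nu(F^{(j_0)}_\kappa)=a_0$.

By \eqref{eq:car2}, $\nu(\Gamma_sF_\kappa)>m/D_s$. By \eqref{eq:rows} and \eqref{eq:car3}, $\Gamma_s\rho_{l,a}$ is zero or a term at $p_l$ of order $\lceil a/(e_lD_s)\rceil$. Call a bit $(l,a)\in\kappa$ \emph{alive} at stage $s$ if $\Gamma_s\rho_{l,a}\neq0$. Let $W_l$ be the sum of the positions $a>M$ of the alive bits in coordinate $l$. These numbers do not increase with $s$, and each is at most $Am$. Call stage $s$ \emph{admissible} if $eD_s\leqslant M$.

\emph{Step 1: two coordinates always carry a large weight.} Consider an admissible stage at which \eqref{eq:inv} holds. Let $W_j\geqslant W_i$ be the two largest weights, where $i\neq j$. We claim that
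\begin{equation}\label{eq:two}
W_iW_j\geqslant\eta m^2,\qquad\eta=1/(16d^2).
\end{equation}
We may assume $W_i\leqslant m/(4d)$. Put $H=\max\{M,W_i\}\leqslant m/(4d)$. Every alive bit outside coordinate $j$ has position at most $H$. Since $eD_s\leqslant H$, the term belonging to an alive bit at position $a$ has a denominator of degree at most $(a+H)/D_s$, and its valuation exceeds $(a-H)/D_s$.

As $m\geqslant D_s$, we have $\res\Gamma_sF_\kappa=0$. By \eqref{eq:inv}, at least two of the fractions $\Gamma_sF_\kappa^{(l)}$ are then nonzero, and one of them has $l\ne j$. For $t\geqslant0$ let
\[
G_t=\sum_{l\ne j}\Gamma_sF^{(l)}_\kappa+\sum_{a\leqslant t:\ (j,a)\in\kappa}\Gamma_s\rho_{j,a}.
\]
By uniqueness of partial fractions, $G_t\ne0$. Its valuation is at most the degree of its denominator, so
\[
\nu(G_t)\leqslant(t+(2d-1)H)/D_s .
\]
Suppose that coordinate $j$ has no alive bit in $(t,t+2dH]$. Then every term of $\Gamma_sF_\kappa$ omitted from $G_t$ has larger valuation than $G_t$. Hence $m/D_s<\nu(\Gamma_sF_\kappa)=\nu(G_t)$, which gives $t+2dH>m$.

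Thus every interval $(t,t+2dH]\subset(m/2,m]$ contains the position of an alive bit in coordinate $j$. There are at least $\lfloor m/(4dH)\rfloor\geqslant m/(8dH)$ such bits, and their positions exceed $m/2>M$. Therefore $W_jH\geqslant m^2/(16d)$. Since $W_jM\leqslant m^2/(32d)$, we must have $H=W_i$. This proves \eqref{eq:two}.

\emph{Step 2: one of these two weights can be reduced.} Group the alive bits by the class of their current term. Some class $\mathcal A$ at $p_i$ accounts for at least $W_i/T$ of the sum $W_i$, and some class $\mathcal B$ at $p_j$ accounts for at least $W_j/T$ of $W_j$. Take $\chi$ from Lemma~\ref{lem:split}. For $G=\Gamma_sF^{(j_0)}_\kappa$,
\[
\res\Lambda_q(\chi G)+\res\Lambda_q((1+\chi)G)=\res G=1 .
\]
So one of the choices $\chi_s=\chi$ and $\chi_s=1+\chi$ preserves \eqref{eq:inv}. The first choice removes all the bits of class $\mathcal A$, and the second removes those of class $\mathcal B$. Hence $W_i$ or $W_j$ is multiplied by at most $\tau$.

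\emph{Step 3: the number of stages.} Let $\Phi_s=\prod_{l=1}^d\max\{W_l/m,\tau\eta/A\}$, evaluated at stage $s$. Then $\Phi_0\leqslant A^d$. At an admissible stage, \eqref{eq:two} gives $W_i/m,W_j/m\geqslant\eta/A$. Steps 1 and 2 therefore yield
\[
\Phi_s\geqslant\eta(\tau\eta/A)^{d-2},\qquad\Phi_{s+1}\leqslant\tau\Phi_s .
\]
Every admissible $s$ thus satisfies $\tau^{-s}\leqslant CA^{2d-2}$, and so $q^s\leqslant CA^{1/\gamma-1}$ by \eqref{eq:gamma}. At the first stage that is not admissible, which may be stage $0$, we obtain
\[
\frac m{32dA}=M<eD_s\leqslant CLA^{1/\gamma-1}.
\]
This is the required bound on $m$.
\end{proof}

\subsection{Quadrature error of arbitrary order}\label{sec32}
For $\xi\in\mathbb R^d$ write $|\xi|=\max_j|\xi_j|$ and $\phi_\xi(x)=\exp(\ii\xi\cdot x)$. With $t_{j,a}=\xi_j2^{-a-1}$,
\[
\phi_\xi(x)=\prod_{j,a}\exp(\ii t_{j,a})\big(\cos t_{j,a}-\ii(-1)^{x_{j,a}}\sin t_{j,a}\big).
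\]
Expanding the product gives an absolutely convergent series $\phi_\xi=\sum_\kappa\hat\phi_\xi(\kappa)\wal_\kappa$, where
\begin{equation}\label{eq:coef}
|\hat\phi_\xi(\kappa)|=\prod_{(j,a)\in\kappa}|\sin t_{j,a}|\prod_{(j,a)\notin\kappa}|\cos t_{j,a}| .
\end{equation}
For an integer $L\geqslant1$, let $R_L$ average over the first $L$ digits of every coordinate:
\[
R_L\mu(x)=2^{-Ld}\sum_{l\in\{0,\dots,2^L-1\}^d}\mu\big(2^{-L}(l+\{2^Lx\})\big).
\]
Here $\{2^Lx\}$ is the componentwise fractional part. Thus $R_L\mu(x)$ is a shifted product rectangle rule. The next lemma compares a Sobol' block with an average of such rules.

\begin{lemma}\label{lem:compare}
If $A\geqslant1$, $m\geqslant C_0LA^{1/\gamma}$ and $|\xi|\leqslant2^L$, then
\[
|Q_{m,k}(\phi_\xi-R_L\phi_\xi)|\leqslant C2^{-Am/4}.
\]
\end{lemma}
\begin{proof}
The operator $R_L$ annihilates $\wal_\kappa$ if $\kappa$ has a position at most $L$, and fixes it otherwise. By \eqref{eq:dual} and \eqref{eq:coef}, the left side is at most the sum of $\prod_{(j,a)\in\kappa}\min\{1,2^{L-a}\}$ over those $\kappa\in\cD_m$ that have such a position.

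Since $m\geqslant128dLA$, the number $M$ of Theorem~\ref{thm:weight} is at least $4L$. For $a>M$ we therefore have $2^{L-a}\leqslant2^{-a/2}2^{-a/4}$. By that theorem, the product of the factors $2^{-a/2}$ is at most $2^{-Am/2}$. Summing the remaining factors over all finite sets $\kappa$ gives the bound
\[
2^{-Am/2}\prod_{a\leqslant M}\big(1+\min\{1,2^{L-a}\}\big)^d\prod_{a>M}\big(1+2^{-a/4}\big)^d\leqslant C2^{dL-Am/2}.
\]
Finally, $dL\leqslant Am/4$.
\end{proof}

Let $B_l$ be the Bernoulli polynomials. For a multi-index $\beta$, put $b_\beta(x)=\prod_jB_{\beta_j}(x_j)/\beta_j!$ and $|\beta|_1=\sum_j\beta_j$. We can now prove the main result.

\begin{theorem}\label{thm:EM}
For every $\lambda\geqslant1$ there is an integer $s$ such that, for all $\mu\in C^{s+d+1}(\Omega)$ and all $m,k\geqslant0$,
\begin{equation}\label{eq:EM}
\Big|Q_{m,k}(\mu)-I(\mu)-\sum_{0<|\beta|_1<s}Q_{m,k}(b_\beta)\,I(\partial^\beta\mu)\Big|\leqslant Cn^{-\lambda}\|\mu\|_{C^{s+d+1}}.
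\end{equation}
In particular, if $\mu\in C^\infty(\mathbb R^d)$ is $\mathbb Z^d$-periodic, then
\[
\sup_{k\geqslant0}|Q_{m,k}(\mu)-I(\mu)|=O(n^{-\lambda})\qquad\text{for every }\lambda>0 .
\]
\end{theorem}
\begin{proof}
Put $A=4\lambda$, $C_1=C_0A^{1/\gamma}$ and $s=\lceil2\lambda C_1\rceil$. The estimate is trivial for $m<C_1$. Otherwise let $L=\lfloor m/C_1\rfloor\geqslant m/(2C_1)$, so that $2^{-Ls}\leqslant n^{-\lambda}$. Define
\[
c_\beta=2^{-L|\beta|_1}Q_{m,k}\big(b_\beta(\{2^L\,\cdot\,\})\big),\qquad
\mathcal R(\mu)=Q_{m,k}(\mu)-\sum_{|\beta|_1<s}c_\beta I(\partial^\beta\mu).
\]

Let $|\xi|\leqslant2^L$ and $\zeta_j=\ii\xi_j2^{-L}$. Summing geometric series gives
\[
R_L\phi_\xi(x)=I(\phi_\xi)\prod_{j=1}^d\frac{\zeta_j\exp(\zeta_j\{2^Lx_j\})}{\exp(\zeta_j)-1}.
\]
The product is the generating function $\sum_\beta b_\beta(\{2^Lx\})\zeta^\beta$. It is analytic and bounded for $\max_j|\zeta_j|\leqslant2$, uniformly in $x$. Truncating it to $|\beta|_1<s$ therefore costs at most $C(2^{-L}|\xi|)^s$. Moreover, $I(\phi_\xi)\zeta^\beta=2^{-L|\beta|_1}I(\partial^\beta\phi_\xi)$. With Lemma~\ref{lem:compare} we obtain
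\begin{equation}\label{eq:Rphi}
|\mathcal R(\phi_\xi)|\leqslant Cn^{-\lambda}+C(2^{-L}|\xi|)^s\leqslant Cn^{-\lambda}(1+|\xi|)^s .
\end{equation}
For $|\xi|>2^L$, every summand in the definition of $\mathcal R(\phi_\xi)$ has modulus at most $C(2^{-L}|\xi|)^s$. So \eqref{eq:Rphi} holds for all $\xi$.

Extend $\mu$ to a $2\pi\mathbb Z^d$-periodic function with comparable $C^{s+d+1}$ norm. Its Fourier coefficient at $\xi\in\mathbb Z^d$ is bounded by $C\|\mu\|_{C^{s+d+1}}(1+|\xi|)^{-s-d-1}$, and its Fourier series converges in $C^s$. Summing \eqref{eq:Rphi} gives
\[
|\mathcal R(\mu)|\leqslant Cn^{-\lambda}\|\mu\|_{C^{s+d+1}} .
\]
Now $I(\partial^{\beta'}b_\beta)$ equals $1$ if $\beta'=\beta$ and $0$ otherwise. Taking $\mu=b_\beta$ shows that $|c_\beta-Q_{m,k}(b_\beta)|\leqslant Cn^{-\lambda}$ for $|\beta|_1<s$, and \eqref{eq:EM} follows. For periodic $\mu$, all the integrals $I(\partial^\beta\mu)$ with $\beta\ne0$ vanish.
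\end{proof}

For Weyl sums and analytic integrands the rate can be made explicit.

\begin{theorem}\label{thm:Weyl}
\begin{enumerate}
\item[(i)] Let $0\neq h\in\mathbb Z^d$ and $L=\lceil\log_2(2\pi|h|)\rceil$. For $m\geqslant C_0L$ and all $k$,
\[
|Q_{m,k}(\phi_{2\pi h})|\leqslant C\exp\big(-c\,m^{1+\gamma}L^{-\gamma}\big).
\]
\item[(ii)] If $\mu$ is real analytic on $\mathbb R^d$ and $\mathbb Z^d$-periodic, then
\[
\sup_k|Q_{m,k}(\mu)-I(\mu)|=O\big(\exp(-c\,m^{1+\gamma}(\log m)^{-\gamma})\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Some $h_j$ is not divisible by $2^L$, so $R_L\phi_{2\pi h}=0$. Lemma~\ref{lem:compare} with $A=(m/(C_0L))^\gamma$ gives (i). For (ii), apply (i) to the frequencies $0<|h|\leqslant m^2$, which is possible for large $m$. The Fourier coefficients of $\mu$ decay exponentially, so the other frequencies contribute $O(\exp(-c_\mu m^2))$ for some $c_\mu>0$.
\end{proof}

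\begin{remark}
The Gray code ordering produces the same blocks in another order, and a random digital shift leaves \eqref{eq:dual} unchanged. The upper bounds therefore apply to both variants. They fail for nested uniform scrambling. For a function of $x_1$ alone, that method is stratified sampling, whose root mean squared error has exact order $n^{-3/2}$ when the function is smooth and nonconstant.
\end{remark}

\subsection{Quadrature error without periodicity}\label{sec33}
The sum in \eqref{eq:EM} does not vanish in general. We now show that it carries no logarithm. Put $\|\mu\|_{\mathrm{mix}}=\max_{\beta\in\{0,1,2\}^d}\|\partial^\beta\mu\|_\infty$.

\begin{theorem}\label{thm:nolog}
Let $\mu\in C^{2d}(\Omega)$. For all $m,k\geqslant0$,
\[
|Q_{m,k}(\mu)-I(\mu)|\leqslant C\|\mu\|_{\mathrm{mix}}\,n^{-1}.
\]
The average over any $N\geqslant2$ consecutive Sobol' points has error at most $C\|\mu\|_{\mathrm{mix}}N^{-1}\log N$.
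\end{theorem}
\begin{proof}
Let $a_j$ and $a_j'$ be the largest and second largest positions of $\kappa$ in coordinate $j$, with the value $0$ when absent. Write $\ba=(a_j)$ and $\ba'=(a'_j)$. Averaging $\mu\wal_\kappa$ over the digits at these positions produces a mixed difference of $\mu$ with steps $2^{-a_j}$ and $2^{-a'_j}$. This gives the standard estimate \cite{Dick08}
\[
|I(\mu\wal_\kappa)|\leqslant\|\mu\|_{\mathrm{mix}}2^{-|\ba|_1-|\ba'|_1}.
\]
At most $2^{|\ba'|_1}$ sets $\kappa$ share given $\ba$ and $\ba'$, and $a_j'\leqslant a_j$. So the Walsh series of $\mu$ converges absolutely, and by continuity its sum is $\mu$ on $[0,1)^d$. By \eqref{eq:dual}, it suffices to prove
\begin{equation}\label{eq:dualsum}
\sum_{\kappa\in\cD_m}2^{-|\ba|_1-|\ba'|_1}\leqslant C2^{-m}.
\end{equation}
For $\kappa\in\cD_m$ put $r_j=\lceil a_j/e_j\rceil$ and $\ell=\sum_je_jr_j-m$. Then
\begin{equation}\label{eq:num}
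F_\kappa=Y\Big/\prod_jp_j^{r_j},\qquad0\leqslant\deg Y<\ell\leqslant|\ba|_1+E-m,
\end{equation}
for a nonzero polynomial $Y$. Hence $|\ba|_1>m-E$, and at most $2^{|\ba|_1+E-m}$ dual vectors share a given $\ba$.

\emph{Vectors with $\ba'\ne0$.} Let $t_0=\max_ja_j'$, and let $t\geqslant t_0$ be an integer. The sum of the rows $\rho_{j,a}$ with $(j,a)\in\kappa$ and $a\leqslant t$ is nonzero, and its denominator has degree at most $Et$. If $Et\leqslant m$, then $\kappa$ must have a position in $(t,Et]$, since otherwise $\nu(F_\kappa)\leqslant Et$. At most $d$ bits have positions above $t_0$, so $E^{d+1}t_0>m$. We bound the number of dual vectors with given $\ba,\ba'$ by the geometric mean of the two counts above. Their contribution to \eqref{eq:dualsum} is then at most
\[
\sum_{|\ba|_1>m-E}\ \sum_{|\ba'|_1>m/E^{d+1}}2^{(E-m-|\ba|_1-|\ba'|_1)/2}\leqslant C(m+1)^{2d}\,2^{-m-m/(2E^{d+1})}\leqslant C2^{-m}.
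\]

\emph{Vectors with $\ba'=0$.} Here $F_\kappa=\sum_{i\in\mathcal J}y_i/p_i^{r_i}$ for a set $\mathcal J$ of coordinates. We claim that at most $C\ell^{d-1}$ such dual vectors have a given $\ell\geqslant1$. Fix $\mathcal J$, the numerators $y_i$, and an index $j$ that maximizes $e_jr_j$. There are boundedly many choices, and $r_j\geqslant(m+\ell)/(de)$. The polynomial $Y$ in \eqref{eq:num} is coprime to every $p_i$ with $i\in\mathcal J$, and
\[
w=\frac{y_j}{Y}\prod_{i\in\mathcal J\setminus\{j\}}p_i^{r_i}\equiv1\pmod{p_j^{r_j}}.
\]
The function $w$ has at most $N_\ell=\ell+E$ distinct zeros and poles. Let $P$ be the largest power of two not exceeding $\max\{1,(m+\ell)/(deN_\ell)\}$. Then $w$ is a $P$th power. This is trivial for $P=1$, and otherwise it follows from Lemma~\ref{lem:mason} at a root of $p_j$.

Comparing multiplicities of $p_i$ now determines $r_i$ modulo $P$ for each $i\in\mathcal J\setminus\{j\}$. Since $r_i\leqslant m+\ell<2deN_\ell P$, each of these $r_i$ has at most $2deN_\ell$ possible values. Together with $\ell$, they determine $r_j$. This proves the claim. By \eqref{eq:num}, these vectors contribute at most $C\sum_{\ell\geqslant1}\ell^{d-1}2^{-m-\ell}$, and \eqref{eq:dualsum} follows.

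Finally, any $N$ consecutive indices split into dyadic blocks with at most two blocks of each length. Each block contributes at most $C\|\mu\|_{\mathrm{mix}}/N$ to the error.
\end{proof}

\subsection{Generalization error}
From now on constants may also depend on the network, on $\Theta$ and on the PDE data, but not on $n$, $k$ or $\alpha$. We set $\lambda=1$ for DRM-QMC and let $\lambda>1$ be arbitrary for periodized DRM-QMC. The approximation error is $\Delta\cL_{app}=\min_\Theta\cL-\cL(u^*)$.

\begin{theorem}\label{thm:gen}
For both equations,
\[
\sup_{k\geqslant0}\ \sup_{\theta\in\Theta}|\cL_{n,k}(\theta)-\cL(\theta)|\leqslant Cn^{-\lambda}.
\]
Every minimizer $\hat\theta$ of $\cL_{n,k}$ on $\Theta$ satisfies $\|v(\cdot;\hat\theta)-u^*\|^2_{H^1(\Omega)}\leqslant C(\Delta\cL_{app}+n^{-\lambda})$.
\end{theorem}
\begin{proof}
By compactness, every $C^s$ norm of $\mu(\cdot;\theta)$ and $v(\cdot;\theta)$ is bounded on $\Theta$. Apply Theorem~\ref{thm:nolog} to these functions, or Theorem~\ref{thm:EM} to their images under $\mathcal P$. The error in the squared term of \eqref{eq:loss} is the quadrature error of $v$ times a bounded factor. This proves the first bound. It implies $\cL(\hat\theta)\leqslant\min_\Theta\cL+2Cn^{-\lambda}$, which gives the second.
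\end{proof}

\subsection{Training error}
Consecutive mini-batches combine into longer Sobol' blocks, so their errors partly cancel. We use this through a window argument of the kind developed by Lu, Meng and De Sa \cite{LMD}. Let $L_0$ be a common Lipschitz constant on $\Theta$ of $\nabla\cL$ and all the $\nabla\cL_{n,k}$. It exists because the total weights of the quadrature rules are uniformly bounded. Put
\[
\omega=\begin{cases}\alpha\log(1/(\alpha L_0))\,n^{-1}+\iota n^{-2}&\text{for DRM-QMC},\\ \alpha n^{-\lambda}+\iota n^{-2\lambda}&\text{for periodized DRM-QMC}.\end{cases}
\]

\begin{theorem}\label{thm:train}
Let $0<\alpha\leqslant1/(4L_0)$, and assume that the iterates \eqref{eq:alg} remain in $\Theta$.
\begin{enumerate}
\item[(i)] For every $K\geqslant1$, $\ \min_{k<K}\|\nabla\cL(\theta_k)\|^2\leqslant C/(\alpha K)+C\omega^2$.
\item[(ii)] If the Polyak--\L ojasiewicz condition $\|\nabla\cL\|^2\geqslant2c(\cL-\min_\Theta\cL)$ holds on $\Theta$ for some $c>0$, then
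\[
\limsup_{k\to\infty}\cL(\theta_k)-\min_\Theta\cL\leqslant C\omega^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal E_k$ be the quadrature rule of step $k$ minus $I$. At a fixed $\theta$,
\[
\nabla\cL_{n,k}-\nabla\cL=\mathcal E_k\big(\nabla_\theta\mu+\iota I(v)\nabla_\theta v+\iota vI(\nabla_\theta v)\big)+\iota\,\mathcal E_k(v)\,\mathcal E_k(\nabla_\theta v).
\]
Choose a power of two $J$ such that $\eta=\alpha J$ lies in $(1/(8L_0),1/(4L_0)]$, and let $k_0$ be a multiple of $J$. For $i\leqslant J$, the mini-batches $k_0,\dots,k_0+i-1$ combine into dyadic blocks of distinct lengths $2^ln$ with $2^l\leqslant J$. By Theorem~\ref{thm:nolog} or Theorem~\ref{thm:EM}, uniformly in $\theta$,
\[
\alpha\Big\|\sum_{k=k_0}^{k_0+i-1}(\nabla\cL_{n,k}-\nabla\cL)(\theta)\Big\|\leqslant C\alpha\sum_{2^l\leqslant J}2^l(2^ln)^{-\lambda}+C\iota\eta n^{-2\lambda}\leqslant C\omega .
\]
Now take $\theta=\theta_{k_0}$, $G=\|\nabla\cL(\theta)\|$ and $\delta=\max_{0\leqslant i\leqslant J}\|\theta_{k_0+i}-\theta\|$. The Lipschitz bound gives
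\[
\theta_{k_0+i}=\theta-\alpha i\nabla\cL(\theta)+r_i,\qquad\|r_i\|\leqslant C\omega+\delta/4 .
\]
Hence $\delta\leqslant\frac43\eta G+C\omega$ and $\|r_J\|\leqslant\frac13\eta G+C\omega$. Since $L_0\leqslant1/\eta$, the quadratic upper bound for $\cL$ yields
\begin{equation}\label{eq:descent}
\cL(\theta_{k_0+J})\leqslant\cL(\theta)-\frac\eta2G^2+\frac{\|r_J\|^2}{2\eta}\leqslant\cL(\theta)-\frac\eta3G^2+C\omega^2 .
\end{equation}
Summing over $\lfloor K/J\rfloor$ windows proves (i) for $K\geqslant J$. For $K<J$, (i) holds because $\nabla\cL$ is bounded.

Under the condition in (ii), \eqref{eq:descent} contracts $\cL-\min_\Theta\cL$ by a fixed factor less than one, up to the term $C\omega^2$. This proves (ii) along the multiples of $J$. Inequality \eqref{eq:descent} also gives $G^2\leqslant C(\cL(\theta)-\min_\Theta\cL+\omega^2)$. The remaining iterates are then covered by $\cL(\theta_{k_0+i})\leqslant\cL(\theta)+G\delta+L_0\delta^2/2$.
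\end{proof}

\subsection{Comparison of the error bounds}
Table~\ref{tab1} compares the bounds for a fixed network and a fixed small stepsize. The approximation error is common to all rows. The strong convexity assumed in \cite{FW} implies the condition in Theorem~\ref{thm:train}(ii), while our bounds require more derivatives of the data. For the unchanged algorithm, the dimension disappears from both rates, and the training error bound becomes the square of the MC bound.

\begin{table}[htbp]
\centering
\caption{Error bounds in terms of the mini-batch size.}\label{tab1}
\begin{tabular}{|l|l|l|}
\hline
&generalization error&training error\\\hline
DRM \cite{FW}&$O(n^{-1/2}(\log n)^{1/2})$&$O(n^{-1})$\\\hline
DRM-QMC \cite{FW}&$O(n^{-1}(\log n)^d)$&$O(n^{-1}(\log n)^d)$\\\hline
DRM-QMC, this paper&$O(n^{-1})$&$O(n^{-2})$\\\hline
periodized DRM-QMC&$O(n^{-\lambda})$ for all $\lambda$&$O(n^{-\lambda})$ for all $\lambda$\\\hline
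\end{tabular}
\end{table}

\section{Examples}\label{sec4}
The first example shows that $\gamma$ in Theorem~\ref{thm:Weyl}(i) cannot exceed $1/3$ in any dimension $d\geqslant2$.

\begin{example}\label{ex:sharp}
Let $\phi(x)=\exp(2\pi\ii(x_1+x_2))$ and $m\geqslant1$. Let $P$ be the power of two in $[m^{2/3},2m^{2/3})$, put $l=\lfloor m/P\rfloor$, and take
\[
\kappa=\{(1,iP+1):0\leqslant i\leqslant l\}\cup\{(2,a):1\leqslant a\leqslant P\}.
\]
We have $\rho_{1,a}=z^{-a}$ and $\rho_{2,a}=(z+1)^{-a}$. Over $\F$,
\[
\sum_{a=1}^P(z+1)^{-a}=\frac{z^{P-1}}{z^P+1}=\sum_{i\geqslant0}z^{-iP-1}.
\]
Hence $\nu(F_\kappa)=(l+1)P+1>m$, and $\wal_\kappa$ is constant on every dyadic block of length $2^m$. Since the Sobol' sequence is uniformly distributed,
\[
|I(\phi\wal_\kappa)|=\lim_{K\to\infty}\Big|\frac1K\sum_{k<K}Q_{m,k}(\phi\wal_\kappa)\Big|\leqslant\sup_k|Q_{m,k}(\phi)|.
\]
The set $\kappa$ contains $(1,1)$ and $(2,1)$, and its positions sum to at most $(l+1)(m+1)+P^2\leqslant8m^{4/3}$. We insert $\sin(\pi2^{-a})\geqslant2^{-a}$ and $\prod_{a\geqslant2}\cos(\pi2^{-a})=2/\pi$ in \eqref{eq:coef} to get a lower bound. Theorem~\ref{thm:Weyl}, applied to the first two coordinates, gives an upper bound. Together,
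\[
\frac4{\pi^2}\,2^{-8m^{4/3}}\leqslant\sup_k|Q_{m,k}(\phi)|\leqslant C\exp(-c\,m^{4/3}).
\]
\end{example}

The next example shows that the order $1/n$ is sharp without periodicity.

\begin{example}
The first coordinates of the first block are $0,1/n,\dots,(n-1)/n$. Thus $Q_{m,0}(x_1)-I(x_1)=-1/(2n)$. The same integrand needs the factor $\log N$ for general $N$ \cite[Proposition 2]{OP}, so both orders in Theorem~\ref{thm:nolog} are attained. Now take $V=1$ and $g=x_1$ in the Schr\"odinger equation. A network that realizes a constant $v_0\ne0$ has $|\cL_{n,0}-\cL|=|v_0|/(2n)$. The uniform bound in Theorem~\ref{thm:gen} is therefore sharp for DRM-QMC.
\end{example}

For some Neumann problems the infinite order is available with equal weights.

\begin{example}
Fu and Wang test their algorithm on $-\Delta u+\pi^2u=2\pi^2\sum_j\cos(\pi x_j)$. Suppose that the network receives the inputs $\cos(\pi x_j)$, which also enforces the Neumann condition. The loss integrand is then a smooth function of these cosines. The tent map $t\mapsto1-|2t-1|$ preserves integrals and turns $\cos(\pi t)$ into $\cos(2\pi t)$. By Theorem~\ref{thm:EM}, the plain average over tent-transformed Sobol' points has generalization error $O(n^{-\lambda})$ for every $\lambda$.
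\end{example}

\section{Conclusion}\label{sec5}
On smooth integrands, a block of Sobol' points behaves like a one-dimensional rectangle rule. Its error is $O(1/n)$ and consists of boundary terms up to a remainder of arbitrarily high order. These terms vanish for periodic integrands. As a result, the sampling errors of DRM-QMC can be made smaller than any power of the mini-batch size without changing the underlying sequence.

The results are asymptotic for fixed $d$. Our constants grow rapidly with the dimension, so they do not account for the gains reported in \cite{FW} at $d=20$ and $n\leqslant512$. For periodic integrands with $s$ derivatives, the order we obtain grows only like $s^{\gamma/(1+\gamma)}$, which is less than interlaced nets achieve. The best exponent $\gamma$ for $d\geqslant3$, and its dependence on the direction numbers, remain open.

\begin{thebibliography}{99}
\bibitem{AS} J.-P. Allouche and J. Shallit, \emph{Automatic Sequences}, Cambridge University Press, 2003.
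\bibitem{Chen} J. Chen, R. Du, P. Li and L. Lyu, Quasi-Monte Carlo sampling for solving partial differential equations by deep neural networks, \emph{Numer. Math. Theory Methods Appl.} 14 (2021), 377--404.
\bibitem{Dick07} J. Dick, Explicit constructions of quasi-Monte Carlo rules for the numerical integration of high-dimensional periodic functions, \emph{SIAM J. Numer. Anal.} 45 (2007), 2141--2176.
\bibitem{Dick08} J. Dick, Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order, \emph{SIAM J. Numer. Anal.} 46 (2008), 1519--1553.
\bibitem{EYu} W. E and B. Yu, The Deep Ritz Method: a deep learning-based numerical algorithm for solving variational problems, \emph{Commun. Math. Stat.} 6 (2018), 1--12.
\bibitem{FW} F. Fu and X. Wang, Convergence analysis of a quasi-Monte Carlo-based deep learning algorithm for solving partial differential equations, arXiv:2210.16196, 2022.
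\bibitem{IMT} M. Iri, S. Moriguti and Y. Takasawa, On a certain quadrature formula, \emph{J. Comput. Appl. Math.} 17 (1987), 3--20.
\bibitem{KL} M. Karpinski and M. Luby, Approximating the number of zeroes of a GF[2] polynomial, \emph{J. Algorithms} 14 (1993), 280--287.
\bibitem{Longo} M. Longo, S. Mishra, T. K. Rusch and C. Schwab, Higher-order quasi-Monte Carlo training of deep neural networks, \emph{SIAM J. Sci. Comput.} 43 (2021), A3938--A3966.
\bibitem{LLW} J. Lu, Y. Lu and M. Wang, A priori generalization analysis of the Deep Ritz Method for solving high dimensional elliptic equations, arXiv:2101.01708, 2021.
\bibitem{LMD} Y. Lu, S. Y. Meng and C. De Sa, A general analysis of example-selection for stochastic gradient descent, \emph{International Conference on Learning Representations}, 2022.
\bibitem{Mason} R. C. Mason, \emph{Diophantine Equations over Function Fields}, Cambridge University Press, 1984.
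\bibitem{MR} S. Mishra and T. K. Rusch, Enhancing accuracy of deep learning algorithms by training with low-discrepancy sequences, \emph{SIAM J. Numer. Anal.} 59 (2021), 1811--1834.
\bibitem{Owen26} A. B. Owen, Randomized quasi-Monte Carlo integration, arXiv:2608.17143, 2026.
\bibitem{OP} A. B. Owen and Z. Pan, Where are the logs?, arXiv:2110.06420, 2021.
\bibitem{PO} Z. Pan and A. B. Owen, Super-polynomial accuracy of multidimensional randomized nets using the median-of-means, arXiv:2208.05078, 2022.
\bibitem{Sobol} I. M. Sobol', On the distribution of points in a cube and the approximate evaluation of integrals, \emph{USSR Comput. Math. Math. Phys.} 7 (1967), 86--112.
\bibitem{Suzuki} K. Suzuki, Super-polynomial convergence and tractability of multivariate integration for infinitely times differentiable functions, \emph{J. Complexity} 39 (2017), 51--68.
\bibitem{Tezuka} S. Tezuka, Polynomial arithmetic analogue of Halton sequences, \emph{ACM Trans. Model. Comput. Simul.} 3 (1993), 99--107.
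\bibitem{YZP} Z. Ye, C. Zhu and Z. Pan, Robust high-dimensional integration using medians of coarsely scrambled Sobol' sequences, arXiv:2609.05979, 2026.
\end{thebibliography}

\end{document}
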